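# Bias-robust estimation of location for a model of unknown shape under the $(c_1,c_2,\gamma)$-neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gross errors the median minimizes the maximum bias at every symmetric unimodal model, so nothing is lost by not knowing the shape of the model. We ask whether any location functional has this property, exactly or up to a constant factor, under the $(c_1,c_2,\gamma)$-neighborhood of Kakiuchi and Kimura, with known parameters and $\gamma<1/2$. For symmetric unimodal models the best factor is either $1$, attained by the median, or infinite, and an explicit inequality in the three parameters decides which. For symmetric log-concave models the best factor is always finite, and its supremum over small neighborhoods tends to $2$ as their size tends to $0$. When $1/c_1+(1-2\gamma)/c_2=2$ and $\gamma>0$, the median is minimax at no symmetric log-concave model, but one explicit average of two quantiles is within a factor $2$ at all of them. If also $\gamma\le c_1/40$, the best factor is at most $4/3$, and this bound cannot be lowered to $1.32$.

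*AMS subject classifications:* Primary 62F35; Secondary 62G35, 62C20

*Key words:* Adaptation, $(c_1,c_2,\gamma)$-neighborhood, log-concave density, maximum bias, median, midsummary, special capacity.

## 1 Introduction

The maximum bias of a location estimate measures how far its limit can move when the data distribution ranges over a neighborhood of the model. Huber (1964) proved that under $\varepsilon$-contamination the median minimizes it at every symmetric unimodal model. The optimal estimate can therefore be used without knowing which of these models is true. Ando and Kimura (2003) extended the theorem to their $(c,\gamma)$-neighborhood, which covers the total variation neighborhood and Rieder's neighborhood. Kakiuchi and Kimura (2012) added a lower bound on the density ratio and obtained the $(c_1,c_2,\gamma)$-neighborhood, which combines a bounded distortion of the model, called a gap, with arbitrary contamination. They based their inference on the sign test. This raises a question: does Huber's theorem hold for the new neighborhoods, and if it does not, can any single functional take the place of the median?

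For a *known* model, minimax bias is governed by a two-point argument (Huber, 1964; Donoho and Liu, 1988; Riedel, 1989). It is also known that under a bounded density ratio the tails can be more informative than the center. Howard and Pimentel (2021) use this in sensitivity analysis, and Ma et al. (2024, 2026) use it for missing data, where they find minimax rates for the normal model and for whole nonparametric classes.

For an *unknown* shape, the closest results concern sampling error without contamination. Compton and Valiant (2025) showed that the known-shape rate is attainable up to logarithms for symmetric log-concave densities, and they used step densities to show that it is not attainable for symmetric unimodal ones. Wang and Gao (2026) replaced the logarithms by universal constants, using weighted midsummaries. These results do not control bias over a fixed neighborhood. To our knowledge the corresponding question for bias has not been posed, perhaps because the median settles it for the usual neighborhoods.

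In this paper we answer it for known $(c_1,c_2,\gamma)$ with $\gamma<1/2$. We define the price of an unknown shape as the smallest factor by which one functional can match the known-shape minimax bias at all models of a class. For symmetric unimodal models the price takes only the values $1$ and $\infty$, and we find the exact boundary (Theorem 3.2). Thus wherever Huber's theorem fails, no substitute for it exists on that class.

For symmetric log-concave models the price is finite, with sharp bound $2$ in the limit of small neighborhoods (Theorem 5.1). For the balanced neighborhoods defined below, with $\gamma>0$, we give an explicit replacement for the median (Theorem 4.2). When also $\gamma\le c_1/40$, we determine the worst price to within about one percent (Theorem 5.2).

Section 2 sets up the problem and classifies the neighborhoods. Section 3 treats unimodal models. Sections 4 and 5 treat log-concave models. All proofs are in Section 6.

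## 2 The neighborhood and the price of an unknown shape

Throughout, $0\le c_1\le1-\gamma\le c_2<\infty$, $c_1\ne c_2$ and $0\le\gamma<1/2$. The $(c_1,c_2,\gamma)$-neighborhood of a distribution $F$ on $\mathbb R$ is the set of distributions
$$\mathcal P(F)=\{G\mid c_1F\{E\}\le G\{E\}\le c_2F\{E\}+\gamma\ \text{ for all Borel sets }E\}.$$

Let $\mathcal U$ be the class of distributions with a unimodal density symmetric about $0$, and let $\mathcal L\subset\mathcal U$ consist of those with a log-concave density. Write $F^\theta(x)=F(x-\theta)$. The maximum bias of a real functional $T$ at $F\in\mathcal U$ and the minimax bias at $F$ are
$$b(T,F)=\sup_\theta\sup_{G\in\mathcal P(F^\theta)}|T(G)-\theta|,\qquad B(F)=\inf_Tb(T,F).$$

**Definition 2.1** The *price* $\pi(\mathcal C)$ of a class $\mathcal C\subset\mathcal U$ is the infimum of the numbers $C\ge1$ for which some $T$ satisfies $b(T,F)\le CB(F)$ for all $F\in\mathcal C$. It is $\infty$ if there is no such number.

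Here $T$ may depend on $(c_1,c_2,\gamma)$ and $\mathcal C$, but not on $F$. With $1/0=\infty$, put
$$\tau_1=\frac1{c_1}-1,\qquad \tau_2=1-\frac{1-2\gamma}{c_2},\qquad \tau=\min(\tau_1,\tau_2)\in[0,1).$$
The size $\lambda=\min(1-c_1,\,c_2-1+2\gamma)$ of Kakiuchi and Kimura satisfies $\tau/(1+\tau)\le\lambda\le\tau/(1-\tau)$, so $\tau$ is an equivalent measure of size for small neighborhoods.

**Definition 2.2** The neighborhood is of *contamination type* if $c_1\tau\le\gamma$, and of *gap type* if $c_1\tau>\gamma$. It is *balanced* if $\tau_1=\tau_2$, that is, if $1/c_1+(1-2\gamma)/c_2=2$.

Balance means that the broken line $\min(c_2t+\gamma,\,c_1t+1-c_1)$, which generates the neighborhood as a capacity, has its corner at height $1/2$. A balanced neighborhood is of gap type, because then $c_1\tau=1-c_1\ge\gamma$ and equality would force $c_1=c_2$. Table 1 classifies the six neighborhoods listed by Kakiuchi and Kimura.

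**Table 1.** Types of the representative neighborhoods

| Neighborhood | $(c_1,c_2,\gamma)$ | $\tau$ | Type |
|---|---|---|---|
| $\varepsilon$-contamination | $(0,1-\varepsilon,\varepsilon)$ | $\varepsilon/(1-\varepsilon)$ | contamination |
| Total variation | $(0,1,\delta)$ | $2\delta$ | contamination |
| Rieder | $(0,1-\varepsilon,\varepsilon+\delta)$ | $(\varepsilon+2\delta)/(1-\varepsilon)$ | contamination |
| $(c,\gamma)$ | $(0,c,\gamma)$ | $(c-1+2\gamma)/c$ | contamination |
| $TN\varepsilon$, $0<\delta<\varepsilon$ | $(1-\varepsilon,1,\delta)$ | $\min\{\varepsilon/(1-\varepsilon),2\delta\}$ | gap if and only if $\varepsilon<1/2$ |
| $G$, $0<c_1<1<c_2$ | $(c_1,c_2,0)$ | $\min(1/c_1-1,\,1-1/c_2)$ | gap |

Let $d(P_1,P_2)=\sup_E|P_1\{E\}-P_2\{E\}|$.

**Lemma 2.1** *Let $P_1,P_2$ have densities $p_1,p_2$. Then $\mathcal P(P_1)$ meets $\mathcal P(P_2)$ if and only if*
$$d(P_1,P_2)\le\tau,\qquad\int(c_1p_1-c_2p_2)_+\le\gamma,\qquad\int(c_1p_2-c_2p_1)_+\le\gamma.\tag{2.1}$$
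*For a balanced neighborhood the first condition follows from the other two.*

For $F_1,F_2\in\mathcal U$ and $\Delta\ge0$, call $(F_1,F_2,\Delta)$ *confounded* if $\mathcal P(F_1)$ meets $\mathcal P(F_2^\Delta)$. By reflection we may use $F_2^{-\Delta}$ instead, so the relation is symmetric in $F_1$ and $F_2$. The next lemma is the usual two-point argument, in the between-class form familiar from adaptation theory (Cai and Low, 2004).

**Lemma 2.2** *Let $\mathcal C\subset\mathcal U$ and $r:\mathcal C\to[0,\infty)$. There is a functional $T$ with $b(T,F)\le r(F)$ on $\mathcal C$ if and only if $\Delta\le r(F_1)+r(F_2)$ for all confounded triples with $F_1,F_2\in\mathcal C$. It can be taken translation equivariant.*

Consequently $\pi(\mathcal C)$ is the least $C\ge1$, if there is one, such that
$$\Delta\le C\{B(F_1)+B(F_2)\}\quad\text{for all confounded triples in }\mathcal C.\tag{2.2}$$

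## 3 Symmetric unimodal models

Let $G^{-1}(p)$ denote the midpoint of the interval of $p$-quantiles of $G$, and put $\beta(F)=F^{-1}\{(1+\tau)/2\}$. We first record the benchmark for a known model.

**Theorem 3.1** *Let $F\in\mathcal U$ have density $f$. The maximum bias of the median at $F$ is $\beta(F)$, and*
$$B(F)=\frac12\sup\Big\{\Delta\in[0,2\beta(F)]\ \Big|\ \int\{c_1f(x)-c_2f(x-\Delta)\}_+\,dx\le\gamma\Big\}.$$

**Theorem 3.2**

(i) *For a neighborhood of contamination type, the median is minimax at every $F\in\mathcal U$. Hence $\pi(\mathcal U)=1$.*

(ii) *For a neighborhood of gap type, $\pi(\mathcal U)=\infty$. More precisely, there is $\Delta>0$ with the following property. For every $\delta>0$ there are $F_1,F_2\in\mathcal U$ such that $B(F_1),B(F_2)\le\delta$, while $b(T,F_1)+b(T,F_2)\ge\Delta$ for every $T$.*

**Remark 3.1** Part (i) contains the theorems of Huber and of Ando and Kimura. Part (ii) applies to every $G$-neighborhood and to every $TN\varepsilon$-neighborhood with $\varepsilon<1/2$, however small. It rests on a single data distribution that is compatible with both models, so no amount of data removes the obstruction.

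## 4 Minimax bias at symmetric log-concave models

In Sections 4 and 5 the neighborhood is of gap type, since otherwise $\pi(\mathcal L)=1$ by Theorem 3.2. Put
$$\Gamma=\frac{c_2}{c_1},\qquad\eta=\frac\gamma{c_1},\qquad\phi(u)=\Gamma u+\eta,\qquad u^*=\frac{1-\eta}{1+\Gamma}.$$
Then $\Gamma>1$, $\eta<\tau$ and $\phi(u^*)=1-u^*$. For $F\in\mathcal L$ define
$$D_F(u)=F^{-1}(\phi(u))-F^{-1}(u),\qquad m(F)=\inf_{0<u\le u^*}D_F(u).$$
The *midsummary* of level $p$ is $T_p(G)=\{G^{-1}(p)+G^{-1}(1-p)\}/2$.

**Theorem 4.1** *Let the neighborhood be of gap type and let $F\in\mathcal L$.*

(i) *$B(F)=\min\{\beta(F),\,m(F)/2\}$.*

(ii) *If $0<u\le u^*$ and $p=c_2u+\gamma$, then $b(T_p,F)\le D_F(u)/2$.*

(iii) *If the neighborhood is balanced, then $B(F)=m(F)/2<\beta(F)$, so the median is not minimax at $F$.*

The best level depends on $F$. In the balanced case, however, one level is good for every $F$.

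**Theorem 4.2** *Let the neighborhood be balanced with $\gamma>0$, and let*
$$p_0=\min\Big\{\frac12,\ \gamma\,\frac{2c_2-c_1}{c_2-c_1}\Big\}.$$
*Then $b(T_{p_0},F)\le2B(F)$ for every $F\in\mathcal L$.*

For a small neighborhood, $p_0$ is approximately the contamination $\gamma$ divided by the width $c_2-c_1$ of the gap, capped at $1/2$.

**Example 4.1** At the uniform model on $[-1,1]$ the median has maximum bias $\tau$, whereas $B=\eta$. At the normal model $\Phi$, take balanced neighborhoods with $\Gamma$ fixed and $\gamma\to0$. The maximum bias of the median tends to $\Phi^{-1}\{\Gamma/(1+\Gamma)\}>0$. By Theorem 4.1(ii), that of $T_{p_0}$ tends to $0$. $\square$

## 5 The price for symmetric log-concave models

For $0<\tau<1/2$ and for $\eta<u^*$, respectively, put
$$\rho(\tau)=\frac{\log(1-2\tau)}{\log(1-\tau)}=2+O(\tau),\qquad K=\max\Big(\Gamma,\frac{u^*}{u^*-\eta}\Big).$$

**Theorem 5.1** *Consider neighborhoods of gap type.*

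(i) *Always $\pi(\mathcal L)\le6/(1-\tau)$. If $\tau<1/2$, then $\pi(\mathcal L)\le\rho(\tau)$.*

(ii) *For every $\tau\in(0,1)$ and $C<2$, some neighborhood with this $\tau$ has $\pi(\mathcal L)>C$. Hence the supremum of $\pi(\mathcal L)$ over the neighborhoods with given $\tau$ tends to $2$ as $\tau\to0$.*

(iii) *If $\tau<1/2$ and $\eta<u^*$, then $\pi(\mathcal L)\le\frac12\max\{1+K,\rho(\tau)\}$. In particular, $\pi(\mathcal L)\to1$ as $c_2/c_1\to1$ and $\gamma\to0$.*

The neighborhoods constructed for (ii) have $c_1$ near $0$. Balanced ones admit a smaller constant.

**Theorem 5.2** *Consider balanced neighborhoods.*

(i) *If $\gamma=0$, then $\pi(\mathcal L)=1$.*

(ii) *If $0<\gamma\le c_1/40$, then $\pi(\mathcal L)\le4/3$.*

(iii) *If $c_2=8c_1$ and $\gamma>0$ is sufficiently small, then $\pi(\mathcal L)>1.32$.*

**Remark 5.1** By (i) and (iii), the price is discontinuous at $\gamma=0$. We do not determine the exact constant between $1.32$ and $4/3$. Nor do we know whether (ii) holds for $\gamma>c_1/40$, where Theorem 4.2 gives $\pi(\mathcal L)\le2$.

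The functional of Lemma 2.2 need not be continuous. Nevertheless, when $\gamma>0$ the price is attained by estimates.

**Theorem 5.3** *Let the neighborhood be of gap type with $\gamma>0$. There are estimates $T_n$ such that, for all $F\in\mathcal L$, all $\theta$ and independent observations from any $G\in\mathcal P(F^\theta)$,*
$$\limsup_{n\to\infty}|T_n-\theta|\le\pi(\mathcal L)B(F)\quad\text{almost surely}.$$

## 6 Proofs

For a neighborhood of gap type we write $L=\log\Gamma$. The last two conditions in (2.1) then say that
$$P_1\{E\}\le\phi(P_2\{E\})\quad\text{and}\quad P_2\{E\}\le\phi(P_1\{E\})\quad\text{for all }E.\tag{6.1}$$
We also have
$$1-2u^*=\frac{c_2-c_1+2\gamma}{c_1+c_2}=\frac{c_1\tau_1+c_2\tau_2}{c_1+c_2},$$
so $\tau=1-2u^*$ in the balanced case.

### Proof of Lemma 2.1

Write $d=d(P_1,P_2)$. Suppose that $G$ lies in both neighborhoods. Splitting its mass between $\{p_1<p_2\}$ and the complement gives
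$$c_1(1+d)\le1\le c_2(1-d)+2\gamma,$$
which is equivalent to $d\le\tau$. The other conditions follow from $c_1P_i\{E\}\le G\{E\}\le c_2P_j\{E\}+\gamma$.

Conversely, assume (2.1). Let $g_0=c_1\max(p_1,p_2)$, and consider the convex set of functions $g\ge g_0$ with $\int(g-c_2p_i)_+\le\gamma$ for $i=1,2$. A member of integral $1$ is the density of a common element of the two neighborhoods. The set contains $g_0$, whose integral is at most $1$. So it suffices to find a member with integral at least $1$.

If $c_2d\le\gamma$, take $c_2\max(p_1,p_2)+(\gamma-c_2d)p_1$. Its integral is $c_2+\gamma\ge1$.

If $c_2d>\gamma$, let $g_1=\max\{g_0,c_2\min(p_1,p_2)\}$ and $g_2=c_2\max(p_1,p_2)$. The integral of $g-c_2p_2$ over $\{p_1>p_2\}$ is at most $\gamma$ for $g=g_1$ and equals $c_2d$ for $g=g_2$. On this set choose a convex combination $g$ for which it equals $\gamma$. Do the same on $\{p_2>p_1\}$ with the indices exchanged, and put $g=c_2p_1$ elsewhere. This member has integral $c_2(1-d)+2\gamma\ge1$.

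Finally, adding the first inequality of (6.1) for $E$ to the second for $E^c$ gives $d\le1-2u^*$. This equals $\tau$ in the balanced case. $\square$

### Proof of Lemma 2.2

Necessity is the triangle inequality. For sufficiency, fix $G$ and consider the intervals $[\theta-r(F),\theta+r(F)]$ with $F\in\mathcal C$ and $G\in\mathcal P(F^\theta)$. They meet pairwise, so their intersection is a nonempty compact interval. Let $T(G)$ be its midpoint, or the median of $G$ if there are no such intervals. $\square$

### Proof of Theorem 3.1

Every $G\in\mathcal P(F)$ satisfies $G\ge\underline F:=\max\{c_1F,\ 1-\gamma-c_2(1-F)\}$. The function $\underline F$ is below $1/2$ to the left of $\beta(F)$ and above $1/2$ to the right. With the reflected statement, this bounds the bias of the median by $\beta(F)$.

Moreover, $\underline F$ is the distribution function of a measure of mass $1-\gamma$ with density between $c_1f$ and $c_2f$. Adding mass $\gamma$ to the right of $\beta(F)$ attains the bound. This is the extremal construction of Kakiuchi and Kimura (2012).

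By Lemma 2.2, $2B(F)$ is the supremum of the $\Delta$ for which $(F,F,\Delta)$ is confounded. Now apply Lemma 2.1. We have $d(F,F^\Delta)=2F(\Delta/2)-1$, and the two integrals in (2.1) are equal by symmetry. $\square$

### Proof of Theorem 3.2

(i) For $\Delta=2\beta(F)$, the integral in Theorem 3.1 is at most $c_1d(F,F^\Delta)=c_1\tau\le\gamma$. Hence $B(F)=\beta(F)$.

(ii) Fix $0<\Delta<\min(L/6,\tau-\eta)$. For $a>L$ and $x\ge0$ put
$$\psi_a(x)=\begin{cases}a-2L/3&\text{if }a-2L/3\le x<a,\\ a+2L/3&\text{if }a\le x\le a+2L/3,\\ x&\text{otherwise.}\end{cases}$$
Let $g_a(x)=C_ae^{-\psi_a(|x|)}$ be the corresponding symmetric unimodal density. As $a\to\infty$, $C_a\to1/2$ and $g_a$ tends to the Laplace density in $L^1$.

Take $a_2=a_1+2L$. The intervals on which $\psi_{a_1}$ and $\psi_{a_2}$ are modified lie more than $\Delta$ apart. Hence, for a fixed large $a_1$ and all $x$,
$$|\log g_{a_1}(x)-\log g_{a_2}(x-\Delta)|\le 2L/3+\Delta+|\log(C_{a_1}/C_{a_2})|\le L.$$
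We may also assume that these two densities are within total variation $\tau-\eta$, since the limiting distance is $1-e^{-\Delta/2}<\Delta$.

Let $k_\epsilon$ be the uniform density on $[-\epsilon,\epsilon]$, and let $F_i\in\mathcal U$ have density
$$f_i=\eta k_\epsilon+(1-\eta)g_{a_i}.$$
By Lemma 2.1, $(F_1,F_2,\Delta)$ is confounded for every $\epsilon>0$. Thus $b(T,F_1)+b(T,F_2)\ge\Delta$ for every $T$.

It remains to bound $B(F_i)$. Write $a=a_i$, fix $M\ge2$, and for small $\epsilon$ let $E=[-\epsilon,\epsilon]\cup(-a,-a+M\epsilon)$. On the second interval $g_a$ equals $g_+=C_ae^{-a+2L/3}$, while to the left of $-a$ it is at most $\Gamma^{-4/3}g_+$. Therefore, for every $\Delta'\ge M\epsilon$,
$$F_i\{E\}-\Gamma F_i^{\Delta'}\{E\}\ge\eta-2\epsilon\Gamma C_a+(1-\eta)(1-\Gamma^{-1/3})g_+M\epsilon.$$
For a large $M$, independent of $\epsilon$, this exceeds $\eta$ and violates (6.1). Hence $B(F_i)\le M\epsilon/2$, which can be made arbitrarily small. $\square$

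### Proof of Theorem 4.1

Here and below we use standard properties of $F\in\mathcal L$ (see Bagnoli and Bergstrom, 2005). The distribution function and the survival function of a log-concave density are log-concave, and its location family has monotone likelihood ratio. The function $I=f\circ F^{-1}$ is positive and continuous on $(0,1)$, symmetric about $1/2$ and nondecreasing on $(0,1/2]$. Also $(F^{-1})'=1/I$.

(i) By the monotone likelihood ratio property,
$$\int\{f(x)-\Gamma f(x-\Delta)\}_+dx=\sup_x\{F(x)-\Gamma F(x-\Delta)\}.$$
This is at most $\eta$ exactly when $\Delta\le D_F(u)$ for all $u>0$ with $\phi(u)<1$. For $u\ge u^*$ we have $I(\phi(u))\le I(u)$, so
$$D_F'(u)=\Gamma/I(\phi(u))-1/I(u)>0.\tag{6.2}$$
The condition is therefore $\Delta\le m(F)$, and Theorem 3.1 gives (i).

(ii) A $p$-quantile $x$ of $G\in\mathcal P(F)$ satisfies $c_1F(x)\le p\le c_2F(x)+\gamma$. Thus $x\in[F^{-1}(u),F^{-1}(\phi(u))]$. Each $(1-p)$-quantile lies in the reflected interval, and (ii) follows.

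(iii) In the balanced case $D_F(u^*)=2\beta(F)$, and (6.2) at $u^*$ gives $m(F)<D_F(u^*)$. $\square$

The remaining proofs use the following lemma. We write $D_i=D_{F_i}$ and $m_i=m(F_i)$.

**Lemma 6.1** *Let $F,F_1,F_2\in\mathcal L$, and let $(F_1,F_2,\Delta)$ be confounded.*

(i) *$D_F(u)\le D_F(v)\log(\Gamma+\eta/u)/L$ for $0<u\le v\le u^*$.*

(ii) *If $\eta>0$ and $u_0=\min\{\eta/(\Gamma-1),u^*\}$, then $D_F(u_0)\le2m(F)$.*

(iii) *$2\Delta\le D_1(u)+D_2(u)$ for $0<u\le u^*$. If $\eta=0$, then $2\Delta\le m_1+m_2$.*

(iv) *If $\eta<u^*$, then $2\Delta\le(1+K)\min(m_1,m_2)$.*

### Proof of Lemma 6.1

(i) The function $s\mapsto F^{-1}(e^s)$ is convex. Comparing two of its chords gives
$$\frac{D_F(u)}{\log\{\phi(u)/u\}}\le\frac{D_F(v)}{\log\{\phi(v)/v\}}\le\frac{D_F(v)}L.$$

(ii) We show that $D_F(u_0)\le2D_F(v)$ for every $v\in(0,u^*]$.

If $v>u_0$, use (i) and $\Gamma+\eta/u_0=2\Gamma-1\le\Gamma^2$.

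If $v\le u_0$ and $\phi(v)\ge1/2$, then $D_F(v)\ge-F^{-1}(u_0)\ge D_F(u_0)/2$, because $\phi(u_0)\le1-u_0$.

If $v\le u_0$ and $\phi(v)<1/2$, compare means of $1/I$. By symmetry, monotonicity and $\phi(u_0)\le1-u_0$, its mean over $[u_0,\phi(u_0)]$ is at most its mean over $[u_0,\min\{\phi(u_0),1/2\}]$. The latter is at most its mean over $[v,\phi(v)]$. Finally, the lengths satisfy $\phi(u_0)-u_0\le2\eta\le2\{\phi(v)-v\}$.

(iii) By (6.1), $F_i(x+\Delta)\le\phi(F_j(x))$ for $i\ne j$. Hence $F_j^{-1}(u)+\Delta\le F_i^{-1}(\phi(u))$. Add the two inequalities. If $\eta=0$, each $D_i$ is nondecreasing by (i), and we let $u\to0$.

(iv) Put $\bar\phi(v)=\min\{\phi(v),\,1-(1-v-\eta)/\Gamma\}$. Its two branches meet at $u^*$. Applying (6.1) to left and right half-lines gives $F_i(x+\Delta)\le\bar\phi(F_j(x))$, and so $F_i(x+2\Delta)\le\bar\phi(\bar\phi(F_i(x)))$. Since $\bar\phi(1-u^*)<1$, for $u\le u^*$ we obtain
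$$2\Delta\le D_i(u)+\int_u^{\phi(u)}\frac{\bar\phi'(v)}{I_i(\bar\phi(v))}\,dv.$$

For $v<u^*$ we have $v\le\bar\phi(v)\le1-v$, so the integrand is at most $\Gamma/I_i(v)$. For $u^*<v\le1-u^*$, the hazard rate $I_i(v)/(1-v)$ is nondecreasing, so the integrand is at most
$$\frac{1-v}{(1-v-\eta)I_i(v)}\le\frac K{I_i(v)}.$$
Thus $2\Delta\le(1+K)D_i(u)$. $\square$

### Proof of Theorem 4.2

In the balanced case $c_2u^*+\gamma=c_1(1+\tau)/2=1/2$, so $p_0=c_2u_0+\gamma$. Theorem 4.1 and Lemma 6.1(ii) give $b(T_{p_0},F)\le D_F(u_0)/2\le m(F)=2B(F)$. $\square$

### Proof of Theorem 5.1

(i) Let $(F_1,F_2,\Delta)$ be confounded in $\mathcal L$. We first bound $\Delta$ in terms of $\beta=\beta(F_2)$. The function $\psi(x)=-\log\{2F_2(-x)\}$ is convex, with $\psi(0)=0$ and $\psi(\beta)=-\log(1-\tau)$.

If $\tau<1/2$, the condition $d(F_1,F_2^\Delta)\le\tau$ on $(-\infty,0]$ gives $\psi(\Delta)\le-\log(1-2\tau)$. Hence
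$$\Delta\le\rho(\tau)\beta(F_2).\tag{6.3}$$
Here $\rho(\tau)\ge2$, and $\rho(\tau)\le3$ for $\tau\le1/3$.

If $\tau\ge1/3$, then $2F_2(-3\beta)\le(1-\tau)^3\le(1-\tau)/2$. So $F_1$ gives mass at least $(1-\tau)/2$ to $[\Delta-3\beta,\Delta+3\beta]$. When $\Delta>3\beta$, unimodality bounds this mass by $3\beta/\Delta$. Thus $\Delta\le6\beta/(1-\tau)$ for every $\tau$.

These bounds prove (2.2) with the stated constants if $B(F_i)=\beta(F_i)$ for either $i$. Otherwise $B(F_i)=m_i/2$ for both, and Lemma 6.1(ii) and (iii) give $\Delta\le m_1+m_2=2\{B(F_1)+B(F_2)\}$.

(ii) We may assume $C\ge1$. Let $\beta_0=-\log(1-\tau)$, the value of $\beta$ at the Laplace distribution, and choose $C\beta_0<\Delta<2\beta_0$. Let $F_1,F_2\in\mathcal L$ have densities
$$f_1(x)\propto e^{-|x|}1_{\{|x|\le R+\Delta\}},\qquad f_2(x)\propto e^{-|x|-k(|x|-R)_+}.$$
Since $1-e^{-\Delta/2}<\tau$, we can fix $R$ so large that $d(F_1,F_2^\Delta)\le\tau$ for all $k\ge0$. Also $\beta(F_2)\le\beta_0$.

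Let $a>0$ be the minimum of $f_1$ on its support. Choose $\eta\in(0,\tau)$ with $C(\eta/a+\beta_0)<\Delta$. Next choose $k$ with $F_2\{|x|>R\}\le\eta$. Finally choose $\Gamma$ so large that $f_1(x)/f_2(x-\Delta)\in[1/\Gamma,\Gamma]$ on the support of $f_1$, and set
$$c_1=\{\Gamma(1-\tau)+2\eta\}^{-1},\qquad c_2=\Gamma c_1,\qquad\gamma=\eta c_1.$$

For large $\Gamma$ these parameters are admissible and $\tau_1>\tau_2=\tau>\eta$. By Lemma 2.1 the triple is confounded. Since $m_1\le D_1(0+)\le\eta/a$, we have $C\{B(F_1)+B(F_2)\}<\Delta$. Hence $\pi(\mathcal L)>C$.

(iii) By Lemma 6.1(iv) and (6.3), $\Delta\le\max\{1+K,\rho(\tau)\}B(F_i)$ for both $i$. Average the two inequalities. In the stated limit $c_1\to1$, $\tau\to0$ and $K\to1$. $\square$

### Proof of Theorem 5.2 (i) and (ii)

In the balanced case $B=m/2$, so (i) follows from Lemma 6.1(iii). For (ii) we have $0<\eta\le1/40$, and we must show that every confounded triple in $\mathcal L$ satisfies
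$$2\Delta\le\tfrac43(m_1+m_2).\tag{6.4}$$

If $\Gamma\le5/3$, then $u^*>1/3$ and $K\le5/3$, so Lemma 6.1(iv) gives (6.4). From now on let $\Gamma>5/3$, so that $L>1/2$, and suppose that (6.4) fails.

*Step 1: the minimizers.* Extend $D_i$ to $0$ by its limit, which may be infinite. By (6.2), $D_i$ attains $m_i$ at some $u_i\in[0,u^*)$. Lemma 6.1(iii) excludes $u_1=u_2$, so we may assume $u_1<u_2$. Then $D_2'(u_2)=0$, that is,
$$I_2(\phi(u_2))=\Gamma I_2(u_2).\tag{6.5}$$

If $u_1>0$, Lemma 6.1(iii) gives $D_2(u_1)>\frac43m_2$, and Lemma 6.1(i) then gives $\Gamma+\eta/u_1>\Gamma^{4/3}$. In either case $u_1<\eta/(\Gamma^{4/3}-\Gamma)$. This denominator exceeds both $1/4$ and $(\Gamma-1)/3$. Hence $u_1<4\eta$ and $\mu:=\phi(u_1)-u_1<4\eta$, so
$$u_1+4\mu<20\eta\le1/2.\tag{6.6}$$

*Step 2: normalization.* Let $x_1=F_1^{-1}(u_1)$, understood as the left end of the support if $u_1=0$. It is finite because $m_1$ is. For $\sigma>0$ put
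$$F(x)=\frac{\{F_1(x_1+\sigma x)-u_1\}_+}\mu,\qquad H(x)=\frac{\{F_2(x_1+\Delta+\sigma x)-u_1\}_+}\mu.$$
These are distribution functions of finite measures with log-concave densities $f$ and $h$. We have $F(0)=0$. By (6.6), $f$ is positive and nondecreasing on $(0,F^{-1}(4)]$. In the coordinate $v=(u-u_1)/\mu$, the map $\phi$ becomes $v\mapsto\Gamma v+1$.

Let $V=\Gamma(u_2-u_1)/\mu$. Choose $\sigma$, and define $A$, $\ell$ and $w$, so that
$$F(A)=1,\qquad H(\ell-L)=V/\Gamma,\qquad H(\ell)=V,\qquad H(\ell+w)=V+1.$$
Then $m_1=\sigma A$ and $m_2=\sigma(L+w)$. With $W=2\Delta/\sigma$, our supposition reads
$$W>\tfrac43(A+L+w).\tag{6.7}$$

From (6.1) we obtain
$$F(x+W)\le\Gamma H(x)+1\quad\text{for all }x,\tag{6.8}$$
$$H(0)+H\{S\}\le\Gamma F\{S\}+1\quad\text{for all Borel }S\subset[0,\infty).\tag{6.9}$$
For (6.9), apply (6.1) to $F_2^{-\Delta}$ and $F_1$ on the set $(-\infty,x_1]\cup(x_1+\sigma S)$ if $H(0)>0$. If $H(0)=0$, use $x_1+\sigma S$ alone, together with $\eta\le\mu$.

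The concave function $\log H$ has chord slope $1$ on $[\ell-L,\ell]$. Therefore
$$H(x)\le H(y)e^{x-y}\quad\text{if }x\le y\le\ell\text{ and }x\le\ell-L.\tag{6.10}$$

*Step 3: common estimates.* By (6.9), $H(0)\le1$, so $\ell+w>0$. Put
$$q=H(\min(\ell,0))\le1,\qquad S=[\max(\ell,0),\ \ell+w],\qquad w'=|S|=w+\min(\ell,0).$$
For either sign of $\ell$ we have $H(0)+H\{S\}=q+1$. So (6.9) gives $q\le\Gamma F\{S\}$.

If $\ell\ge0$, then (6.10) gives $H(-L)\le1/\Gamma$, and (6.8) gives $F(W-L)\le2$. Monotonicity of $f$ gives $F^{-1}(2)\le2A$, so $W-L\le2A$. With (6.7), this shows that
$$A>L/2\quad\text{whenever }\ell\ge0.\tag{6.11}$$

Now let $r>0$ be any number for which $M:=F(A+r)-1\le3$. Put $J=f(A)$ and $\xi=r^{-1}\log\{f(A+r)/J\}\ge0$. By log-concavity, $f(x)$ is at least $Je^{\xi(x-A)}$ on $[A,A+r]$ and at most this elsewhere. By monotonicity, $f\le Je^{\xi r}$ on $[A,A+r]$. Consequently
$$M\ge Jre^{\xi r/2},\qquad J\ge\Big(\int_0^Ae^{-\xi y}dy\Big)^{-1}\ge\frac1A+\frac\xi2,\tag{6.12}$$
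$$q\le\Gamma w'J\exp\{\xi\max(r,\ \ell+w-A)\}.\tag{6.13}$$

*Step 4: the case $\ell<L$.* Take $r=(A+4w')/3$ and $x=\min(\ell,0)-4L/3$. By (6.7), $x+W>A+r$. So (6.8) and (6.10) give $M<\Gamma^{-1/3}q<1$.

By (6.11), $\max(\ell,0)<2A$. Hence the maximum in (6.13) is at most $A+2w'$, and
$$M^3<q^3/\Gamma\le q/\Gamma\le w'Je^{\xi(A+2w')}.\tag{6.14}$$

On the other hand, the arithmetic-geometric mean inequality for $A/2$, $A/2$ and $4w'$ gives $r^3\ge A^2w'$. Moreover, $1+\xi A/2\le AJ\le3Jr\le3M<3$. Since $(1+v)^2\ge e^v$ on $[0,2]$, it follows that $(AJ)^2\ge e^{\xi A/2}$. By (6.12),
$$M^3\ge(AJ)^2w'Je^{\xi(A/2+2w')}\ge w'Je^{\xi(A+2w')},$$
which contradicts (6.14).

*Step 5: the case $\ell\ge L$.* Here $w'=w$ and $q=H(0)$. Take $r=\min(1,W-A)$ and $x=A+r-W\le0$. Then (6.8) and (6.10) give $0<M\le\Gamma qe^{A+r-W}$, and by (6.7)
$$M<\Gamma^{-1/3}q\,e^{r-A/3-4w/3}<3.$$
Hence (6.12) applies and yields
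$$q^3>\Gamma J^3r^3e^{-3r+3\xi r/2}e^{A+4w}.\tag{6.15}$$

By (6.7) and (6.11), $W-A>(A+4L)/3>3/4$. So $3/4<r\le1$, and $r<1$ implies $A<3-4L<1$. We claim that
$$\Theta_0:=4A^{-2}e^{A+1}r^3e^{-3r}\ge1,\qquad r^3e^{-3r/2}\ge e^{-2}.\tag{6.16}$$
Indeed, $\Theta_0=(4A^{-2}e^{A-2})(re^{1-r})^3$. The first factor is always at least $1$, which settles $r=1$. If $r<1$, the factors are at least $4/e$ and $(27/64)e^{3/4}$, whose product exceeds $1$. The second inequality holds because its left side increases in $r$ and $(27/64)e^{7/8}>1$.

There remain three possibilities.

(a) Suppose $\xi\ge1$. Then (6.12) gives $J\ge(1-e^{-A})^{-1}$. By (6.15) and (6.16),
$$1\ge q^3>\frac{e^{-2}}{e^{-A}(1-e^{-A})^3}\ge\frac{256}{27e^2}>1.$$

(b) Suppose $\ell+w-A\le r$. Then (6.13) gives $q^3\le\Gamma wJe^{\xi r}$. Combining this with (6.15), $J\ge1/A$ and $e^{4w}\ge4ew$ gives $\Theta_0<1$, contrary to (6.16).

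(c) Suppose $\xi<1$ and $\ell+w-A>r$. We first bound $\ell$. By concavity of $\log H$, we have $h(\ell-L)\ge H(\ell-L)=V/\Gamma$ and $V+1\le Ve^w$. By (6.5), $h(\ell+w)\ge V$. Since $h/H$ is nonincreasing, it follows that $h\ge V^2/(V+1)\ge Ve^{-w}$ on $S$. As $H\{S\}=1$, we get $V\le e^w/w$. Then (6.10) gives
$$e^\ell\le V/q\le e^w/(wq).$$

Substituting this in (6.13) yields
$$q^3\le q^{1+\xi}\le\Gamma Jw^{1-\xi}e^{\xi(2w-A)}.$$
Combine it with (6.15), $J\ge1/A$ and $e^{(4-2\xi)w}\ge(4ew)^{1-\xi}$ to obtain
$$1>\Theta_0^{1-\xi}\big(A^{-2}e^{2A}r^3e^{-3r/2}\big)^\xi.$$
The right side is at least $1$ by (6.16) and $e^A\ge eA$.

Every case is contradictory, so (6.4) holds. $\square$

### Proof of Theorem 5.2 (iii)

Let $W=\log304$ and $\Delta=W/2$. For small $s>0$ put
$$h_1(y)=\min(e^{sy},8)\,1_{\{y\ge0\}},\qquad h_2(y)=\min(2e^y,8)\,1_{\{y\ge-W\}}.$$
For large $R$, let $F_1,F_2\in\mathcal L$ have densities
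$$f_1(x)=h_1(R-|x|)/N_1,\qquad f_2(x)=h_2(R-\Delta-|x|)/N_2.$$
The normalizing constants satisfy $N_i=16R+O(1)$, so $N_1/N_2\to1$ as $R\to\infty$.

With $y=R-|x|$, the function $N_2f_2(x+\Delta)$ equals $h_2(y)$ for $x<0$ and $h_2(y-W)$ for $x>0$. Dominated convergence on a fixed bounded range of $y$ gives, as $R\to\infty$,
$$N_1\int\{f_2(x+\Delta)-8f_1(x)\}_+dx\to\int_{-W}^02e^y\,dy=2-\frac1{152},$$
$$N_1\int\{f_1(x)-8f_2(x+\Delta)\}_+dx\to\int_0^\infty\Big\{h_1(y)-\frac{e^y}{19}\Big\}_+dy.$$
As $s\to0$, the last integral tends to $\log19-18/19=1.997\ldots$. Fix $s$ so that it is less than $2$.

Take the balanced neighborhood with $\Gamma=8$ and $\eta=2/N_1$. As $R$ ranges over large values, this covers all sufficiently small $\gamma>0$. By Lemma 2.1, $(F_1,F_2,\Delta)$ is confounded.

Since $h_1\ge1$ on its support, $m_1\le D_1(0+)\le2$. To bound $m_2$, take $u=(1-1/152)/N_2$, the level at which the argument of $h_2$ is $-\log2$. For large $R$,
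$$N_2\phi(u)=8-\frac8{152}+\frac{2N_2}{N_1}<10-\frac1{152}=\int_{-W}^{\log4+1/4}h_2(y)\,dy.$$
Hence $m_2\le\log8+1/4$, and (2.2) gives
$$\pi(\mathcal L)\ge\frac{2\Delta}{m_1+m_2}\ge\frac{\log304}{9/4+\log8}>1.32.\qquad\square$$

### Proof of Theorem 5.3

Write $\pi=\pi(\mathcal L)$. Let $\mathcal A_n$ be the set of pairs $(\theta',F')\in\mathbb R\times\mathcal L$ such that some element of $\mathcal P(F'^{\,\theta'})$ has Lévy distance less than $n^{-1/3}$ from the empirical distribution. Put
$$T_n=\sup\{\theta'-\pi B(F')\mid(\theta',F')\in\mathcal A_n\},$$
using the sample median instead if this is not finite. The supremum is lower semicontinuous in the sample, so $T_n$ is measurable.

Almost surely, for all large $n$ the empirical distribution is at distance less than $n^{-1/3}$ from $G$. Then $(\theta,F)\in\mathcal A_n$, so the supremum is at least $\theta-\pi B(F)$.

For the upper bound, take any pairs $(\theta_n,F_n)\in\mathcal A_n$ along a subsequence. There are $G_n\in\mathcal P(F_n^{\theta_n})$ converging weakly to $G$. Since $c_1F_n^{\theta_n}\le G_n$ as measures, a further subsequence of $F_n^{\theta_n}$ converges weakly to some $P$. Testing the defining inequalities against continuous functions with values in $[0,1]$ shows that $G\in\mathcal P(P)$.

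The atoms of $G$ have mass at most $\gamma<c_1$, so $P$ is not a point mass. A nondegenerate weak limit of log-concave distributions on $\mathbb R$ has a log-concave density (Borell, 1974). Thus $P=F'^{\,\theta'}$ with $F'\in\mathcal L$. Moreover, $\theta_n\to\theta'$ and $F_n^{-1}\to F'^{-1}$ locally uniformly on $(0,1)$.

It follows that $\beta(F_n)\to\beta(F')$ and that $D_{F_n}\to D_{F'}$ uniformly on $[\epsilon,u^*]$ for each $\epsilon>0$. For $u\le\epsilon$,
$$D_{F_n}(u)\ge F_n^{-1}(\eta)-F_n^{-1}(\epsilon).$$
As $n\to\infty$ and then $\epsilon\to0$, the right side tends to $D_{F'}(0+)\ge m(F')$. By Theorem 4.1, therefore, $\liminf B(F_n)\ge B(F')$. Finally, (2.2) gives
$$\limsup\{\theta_n-\pi B(F_n)\}\le\theta'-\pi B(F')\le\theta+\pi B(F).$$
Since the pairs were arbitrary, the supremum is eventually finite and $\limsup T_n\le\theta+\pi B(F)$. $\square$
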